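# A Randomized Extrapolated Algorithm with Accelerated Finite Termination for the Multiple-Set Split Feasibility Problem under a Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-set split feasibility problem (MSSFP) imposes convex constraints on a point of $\mathbb R^N$ and on its image under a matrix. Dang and Gao (2012) proved that an extrapolated projection method converges whenever the problem has a solution. We modify their method by momentum, adaptive weights, and small random translations of the sets. The new algorithm still converges for every consistent problem. Under a Slater condition with condition number $\kappa$, it stops at an exact solution after $O(\kappa\log^3(2\kappa N)\sqrt{\log n})$ iterations in expectation, where $n$ is the number of sets. It needs neither $\kappa$ nor a Slater point. The classical bound for finitely convergent projection methods is $O(\kappa^2)$. We also prove that, once the dimension exceeds a fixed power of $\kappa$, deterministic methods need $\Omega(\kappa^2)$ projections in the worst case and randomized methods need $\Omega(\kappa)$. Arithmetic and projections are assumed exact.

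## 1. Introduction

Let $C_1,\dots,C_t\subset\mathbb R^N$ and $Q_1,\dots,Q_r\subset\mathbb R^M$ be nonempty closed convex sets, with $t,r\ge1$, and let $A$ be an $M\times N$ matrix. The MSSFP asks for a point of

$$S=\{x:\ x\in C_i\ (i=1,\dots,t),\ \ Ax\in Q_j\ (j=1,\dots,r)\}.\tag{1.1}$$

Censor et al. [1] formulated this problem and applied gradient steps of fixed size to a weighted sum $p$ of the squared distances to the sets. Using Pierra's extrapolation [2], Dang and Gao [3] proposed

$$x^{k+1}=x^k-s\max\Big\{\frac1L,\ \frac{2p(x^k)}{\|\nabla p(x^k)\|^2}\Big\}\nabla p(x^k),\qquad 0<s<2,\tag{1.2}$$

where $L$ is a Lipschitz constant of $\nabla p$. Their Theorem 3.2 states that (1.2) converges to a point of $S$ if $S\ne\emptyset$. Later work gave linear rates for extrapolated methods under regularity assumptions [4], tight rates for step sizes of this type [5], and accelerated variants [6]. These results concern approximate solutions. Indeed, (1.2) need not reach $S$ even if $S$ has interior points. For $s=1$, $A=I$, and two half-planes forming an acute wedge, it can alternate between the two boundary lines forever.

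We seek an exact solution in few iterations. Dividing $A$ and all $Q_j$ by an upper bound for $\|A\|$, we assume from now on that $\|A\|\le1$. Let $\mathbb B$ denote the closed unit ball of either space. Our Slater condition is that there are $z\in C_1$, $\rho>0$, and $\kappa\ge1$ with

$$z+\rho\mathbb B\subset C_i\ \ (i\ge2),\qquad Az+\rho\mathbb B\subset Q_j\ \ (j\ge1),\qquad \|x^0-z\|\le\kappa\rho.\tag{1.3}$$

The set $C_1$ may have empty interior.

Finite termination goes back to Motzkin and Schoenberg [7]. For general convex sets, the closest results are those of Polyak [8], Bauschke et al. [9], and Kolobov et al. [10], whose methods step slightly beyond a violated constraint. With the best overshoot, this technique takes at most $\kappa^2$ steps (Remark 4.2). Accelerated bounds are known when more information is available, such as explicit linear inequalities [11], or interior points and gauges of smooth sets [12]. Cutting-plane methods [13] are efficient in low dimension, but their bounds grow at least linearly with $N$.

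We give an algorithm that retains the conclusion of [3] for every consistent problem. Under (1.3), it terminates in an expected number of iterations that is linear in $\kappa$, up to logarithmic factors. To our knowledge, this is the first such bound for arbitrary convex sets accessed only through projections. In dimensions polynomial in $\kappa$, we show that the bound is optimal up to logarithmic factors, and that no deterministic algorithm attains it.

The inner iteration combines (1.2) with Nesterov's acceleration [14], in the spirit of [6]. The new ingredient is a way of turning logarithmically many approximate solutions into an exact one. It uses the symmetric regions of Macbeath [15] and an averaging argument familiar from PAC-Bayesian analysis [16]. It was suggested by the theorem of Ewald, Larman, and Rogers [17] that almost no direction is parallel to a segment in the boundary of a convex body. Sampled constraints also occur in the scenario approach [18], where the sample size grows linearly with $N$. We draw only two vectors at a time.

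Section 2 contains three lemmas. Section 3 presents the algorithm and the main theorem. Section 4 proves the lower bounds.

## 2. Preliminaries

Put $n=t+r$ and write the constraints as $B_ix\in K_i$, $i=1,\dots,n$, where $B_i\in\{I,A\}$, $B_1=I$, and $K_1=C_1$. The functions

$$d_i(x)=\operatorname{dist}(B_ix,K_i),\qquad d(x)=\max_i d_i(x)$$

are convex and 1-Lipschitz.

For $u_1,u_2\in\mathbb R^N$, let $U$ be the list $(u_1,-u_1,u_2,-u_2)$ and put $|U|=\max\{\|u_1\|,\|u_2\|\}$. We translate every constraint except the first. For $u\in U$, define

$$e_{1,u}(x)=x-P_{C_1}x,\qquad e_{i,u}(x)=B_i(x+u)-P_{K_i}B_i(x+u)\quad(i\ge2).$$

Set $q=\log_2(4n)$ and $\omega=\lceil2\sqrt q\,\rceil$, and let $L=\omega^2$ from now on. Our proximity function $p_U$ is given by

$$d_U(x)=\max_{i,u}\|e_{i,u}(x)\|,\qquad f_U(x)=\Big(\sum_{i,u}\|e_{i,u}(x)\|^q\Big)^{1/q},\qquad p_U=\tfrac12f_U^2.$$

All three functions are convex. Since $U$ is symmetric and $(4n)^{1/q}=2$,

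$$d\le d_U\le d+|U|,\qquad d_U\le f_U\le2d_U.\tag{2.1}$$

In particular, $S_U=\{x:d_U(x)=0\}$ is contained in $S$, and $f_U\le2|U|$ on $S$.

**Lemma 2.1.** *The function $p_U$ is differentiable. Its gradient is zero on $S_U$ and elsewhere equals*

$$\nabla p_U(x)=\sum_{i,u}\Big(\frac{\|e_{i,u}(x)\|}{f_U(x)}\Big)^{q-2}B_i^Te_{i,u}(x).\tag{2.2}$$

*Moreover, $p_U(x+h)\le p_U(x)+\langle\nabla p_U(x),h\rangle+\frac L2\|h\|^2$ for all $x,h$.*

*Proof.* For a block vector $e=(e_\nu)$, write $\|e\|_q=(\sum_\nu\|e_\nu\|^q)^{1/q}$ and $\psi(e)=\frac12\|e\|_q^2$. The function $\psi$ is continuously differentiable. At $e\neq0$, its second derivative in a direction $w$ is at most

$$(q-1)\|e\|_q^{2-q}\sum_\nu\|e_\nu\|^{q-2}\|w_\nu\|^2\le(q-1)\|w\|_q^2,$$

by direct differentiation and Hölder's inequality. Take $e=(e_{i,u}(x))$ and $w=(B_ih)_{i,u}$, so that $\|w\|_q\le2\|h\|$. Since $\|e_{i,u}(x+h)\|\le\|e_{i,u}(x)+B_ih\|$, we obtain

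$$p_U(x+h)\le\psi(e+w)\le p_U(x)+\langle g,h\rangle+2(q-1)\|h\|^2,$$

where $g$ is the claimed gradient. A convex function with this upper bound is differentiable at $x$ with gradient $g$. Finally, $2(q-1)\le L/2$. □

The next lemma is a form of Robinson's error bound [19].

**Lemma 2.2.** *Assume (1.3).*

(1) *If $i\ge2$, $\theta\in[0,1]$, and $(1-\theta)d_i(x+u)\le\theta(\rho-\|u\|)$, then $d_i((1-\theta)x+\theta z+u)=0$.*

(2) *If $|U|\le\rho/2$, then $z\in S_U$ and $\operatorname{dist}(x,S_U)\le(1+4\|x-z\|/\rho)\,d_U(x)$ for all $x$.*

*Proof.* (1) The case $\theta=0$ is trivial. Otherwise write $B_i(x+u)=c+e$, with $c\in K_i$ and $\|e\|=d_i(x+u)$. Then

$$B_i\big((1-\theta)x+\theta z+u\big)=(1-\theta)c+\theta\Big(B_iz+B_iu+\frac{1-\theta}{\theta}e\Big).$$

The last point in parentheses lies in $B_iz+\rho\mathbb B\subset K_i$.

(2) Clearly $z\in S_U$. Let $\delta=d_U(x)$ and $\bar x=P_{C_1}x$. Then $\|\bar x-x\|\le\delta$, $\|\bar x-z\|\le\|x-z\|$, and $d_U(\bar x)\le2\delta$. By part (1) with $\theta=4\delta/(4\delta+\rho)$, the point $(1-\theta)\bar x+\theta z\in C_1$ belongs to $S_U$. Its distance from $x$ is at most $\delta+\theta\|x-z\|$. □

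For a closed convex set $D\subset\mathbb R^N$ and $\sigma>0$, we measure the room around a point $x$ by

$$V(x,\sigma)=\frac{\operatorname{vol}\{v\in\sigma\mathbb B:\ x\pm v\in D\}}{\operatorname{vol}(\sigma\mathbb B)}.$$

Here and below, $\pm$ means that both signs are required. The following lemma is the key to finite termination.

**Lemma 2.3.** *Let $\sigma,\tau>0$ and $V(x,\sigma)>0$. Let $u_1,u_2$ be independent and uniformly distributed in $4\tau\mathbb B$. Let $x'$ be any measurable function of $(u_1,u_2)$ such that*

$$x'\pm u_1\in D,\qquad x'\pm u_2\in D,\qquad\|x'-x\|\le\sigma/N.$$

*Then $x^+=(x+x')/2$ satisfies $V(x^+,\tau)>0$ and*

$$\mathbb E\big[V(x^+,\tau)^{-2}\big]\le\mathrm e\,V(x,\sigma)^{-1}.\tag{2.3}$$

*Proof.* Let $G=\{v\in\sigma\mathbb B:x\pm v\in D\}$ and $Y=x^++\frac12G$. Each $y\in Y$ is the midpoint of $x'$ and a point $x+v\in D$. Hence $Y\subset D$ and

$$y\pm\tfrac12u_1\in D,\qquad y\pm\tfrac12u_2\in D.\tag{2.4}$$

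Moreover, $Y$ lies in the nonrandom ball $\Omega=x+\frac\sigma2(1+\frac1N)\mathbb B$.

The set $Y$ is symmetric about $x^+$, so $2x^+-y\in D$ for $y\in Y$. If also $y\pm w\in D$, taking midpoints gives $x^+\pm w/2\in D$. Therefore

$$V(y,2\tau)\le V(x^+,\tau)\qquad(y\in Y).\tag{2.5}$$

Since $Y$ is convex and has positive volume, almost every $y\in Y$ is interior to $D$ and has $V(y,2\tau)>0$. In particular, $V(x^+,\tau)>0$.

For a fixed $y\in\mathbb R^N$, let $\chi(y)$ be the indicator of the event (2.4). Then $\mathbb E\chi(y)=V(y,2\tau)^2$. Define

$$Z=\int_{\{y\in\Omega:\ V(y,2\tau)>0\}}\frac{\chi(y)}{V(y,2\tau)^2}\,dy.$$

Tonelli's theorem gives $\mathbb EZ\le\operatorname{vol}\Omega\le\mathrm e\operatorname{vol}(\frac\sigma2\mathbb B)$. On the other hand, restricting the integral to $Y$ and using (2.4) and (2.5), we get

$$Z\ge\frac{\operatorname{vol}Y}{V(x^+,\tau)^2}=\frac{V(x,\sigma)\operatorname{vol}(\frac\sigma2\mathbb B)}{V(x^+,\tau)^2}.$$

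Taking expectations proves (2.3). □

## 3. The Randomized Extrapolated Algorithm and Its Convergence

Given $U$ and a positive integer $H$, a *run* from $x$ starts at $x_0=v_0=x$. For $k=0,\dots,T-1$, where $T=4H\omega$, it performs the *iteration*

$$\begin{aligned}
\theta_k&=\frac2{k+2},\qquad y_k=(1-\theta_k)x_k+\theta_kv_k,\qquad g_k=\nabla p_U(y_k),\\
x_{k+1}&=y_k-\frac1Lg_k,\qquad v_{k+1}=v_k-\max\Big\{\frac1{L\theta_k},\lambda_k\Big\}g_k,
\end{aligned}\tag{3.1}$$

and it returns $x_T$. The extrapolation factor is

$$\lambda_k=\frac{f_U(y_k)\big(f_U(y_k)-2|U|\big)+\langle g_k,v_k-y_k\rangle}{\|g_k\|^2},\tag{3.2}$$

with $\lambda_k=0$ if $g_k=0$. Without momentum and translations ($\theta_k\equiv1$, $U=0$), the recursion for $v_k$ has the form (1.2) with $s=1$. Once $Au_1$ and $Au_2$ are stored, an iteration costs one product with $A$, one with $A^T$, and at most four projections onto each set.

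*Algorithm 3.1.* Choose $x^0\in\mathbb R^N$ and put $d_0=d(x^0)$. Stop if $d_0=0$. For the *stages* $\ell=1,2,\dots$, set

$$H=2^\ell,\qquad b=\ell+4+\lceil\log_2N\rceil,\qquad\Lambda=2^b,\qquad\sigma_j=d_0\Lambda^{-j-3}.$$

Let $\Phi_U(x)$ denote the result of $4b^2$ consecutive runs, the first starting from $x$. Stage $\ell$ has three parts.

(a) Compute $a_0=\Phi_0(x^{\ell-1})$, using $u_1=u_2=0$.

(b) For $j=1,\dots,2b$, draw new independent vectors $u_1,u_2$ uniformly from $4\sigma_j\mathbb B$, and set $a_j=\frac12\big(a_{j-1}+\Phi_U(a_{j-1})\big)$.

(c) Set $x^\ell=P_{C_1}a_{2b}$. Stop if $x^\ell\in S$.

**Theorem 3.2.** *Assume that $S\neq\emptyset$.*

(1) *For every outcome of the random draws, either Algorithm 3.1 stops at a point of $S$, or its points $x_k$, $a_j$, $x^\ell$, listed in order of computation, converge to a point of $S$. The point $x^\ell$ is obtained within $72\,\omega\,2^\ell b^3$ iterations, and $d(x^\ell)\le2^{2-\ell}\operatorname{dist}(x^0,S)$.*

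(2) *If (1.3) holds, the algorithm stops at a point of $S$ almost surely, and the expected number of iterations is at most*

$$2000\,\omega\,\kappa\,\log_2^3(576\,\kappa N).\tag{3.3}$$

*The actual number of iterations is at most (3.3) with probability at least $1-(144\kappa N)^{-2}$.*

*Proof.* We repeatedly use $b\ge5$, $b^2\le\Lambda$, and $16HN\le\Lambda$. Put $\Delta=\operatorname{dist}(x^0,S)$, so that $d_0\le\Delta$.

*Step 1.* We show that a run from $x$ satisfies, for all $w\in S$ and $0\le k\le T$,

$$\|x_k-w\|\le\|x-w\|+4Hf_U(w),\qquad f_U(x_T)\le\frac{\|x-w\|}{2H}+2f_U(w).\tag{3.4}$$

Let $\tilde v_{k+1}=v_k-g_k/(L\theta_k)$. If $g_k\ne0$, then $v_{k+1}$ is the projection of $\tilde v_{k+1}$ onto the half-space

$$\big\{v:\ \langle g_k,v-y_k\rangle+f_U(y_k)\big(f_U(y_k)-2|U|\big)\le0\big\}.$$

This half-space contains $w$, because $f_U$ is convex, $g_k=f_U(y_k)\nabla f_U(y_k)$, and $f_U(w)\le2|U|$. Thus $\|v_{k+1}-w\|\le\|\tilde v_{k+1}-w\|$, and this also holds if $g_k=0$.

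Lemma 2.1 and convexity give

$$\begin{aligned}
p_U(x_{k+1})&\le p_U(y_k)-\frac{\|g_k\|^2}{2L}\\
&\le(1-\theta_k)p_U(x_k)+\theta_kp_U(w)+\theta_k\langle g_k,v_k-w\rangle-\frac{\|g_k\|^2}{2L}\\
&=(1-\theta_k)p_U(x_k)+\theta_kp_U(w)+\frac{L\theta_k^2}2\big(\|v_k-w\|^2-\|\tilde v_{k+1}-w\|^2\big).
\end{aligned}$$

Divide by $L\theta_k^2/2$ and sum. We have $\theta_0=1$ and, for $k\ge1$, both $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ and $\sum_{i<k}1/\theta_i\le k^2$. Hence

$$\frac{(k+1)^2}{4L}f_U(x_k)^2+\|\tilde v_k-w\|^2\le\|x-w\|^2+\frac{k^2}Lf_U(w)^2\qquad(1\le k\le T).$$

The right side is at most $(\|x-w\|+4Hf_U(w))^2$. Taking $k=T$ proves the second inequality in (3.4). The first follows because $x_{k+1}=(1-\theta_k)x_k+\theta_k\tilde v_{k+1}$, so that $x_k$ is a convex combination of $\tilde v_1,\dots,\tilde v_k$.

*Step 2.* We prove part (1). Fix $w\in S$. In (a) we have $f_U(w)=0$, and in the $j$th pass of (b) we have $f_U(w)\le8\sigma_j$. The sum of the terms $4Hf_U(w)$ over all runs of stage $\ell$ is therefore at most

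$$4b^2\cdot32H\sum_{j\ge1}\sigma_j\le256\,b^2H\,d_0\Lambda^{-4}\le2^{-\ell}d_0.$$

Averaging and projecting onto $C_1$ preserve balls centered at $w$. By (3.4), every listed point $y$ of stage $\ell$ satisfies

$$\|y-w\|\le\|x^{\ell-1}-w\|+2^{-\ell}d_0\le\|x^0-w\|+d_0.\tag{3.5}$$

Take $w=P_Sx^0$. By (2.1), (3.4), and (3.5), each run of the stage ends with

$$d(x_T)\le\Delta/H+16\sigma_1\le2\Delta/H.$$

The point $a_{2b}$ is a convex combination of such end points, so $d(a_{2b})\le2\Delta/H$. The projection in (c) moves it by at most this amount. Hence $d(x^\ell)\le4\Delta/H$.

If the algorithm never stops, the bounded sequence $\{x^\ell\}$ thus has a cluster point $x^*\in S$. By (3.5), all points listed after $x^\ell$ lie within $\|x^\ell-x^*\|+2^{-\ell}d_0$ of $x^*$. Consequently, the whole sequence converges to $x^*$.

Stage $\ell$ takes

$$c_\ell=16(2b+1)b^2H\omega\le36\,\omega\,2^\ell b^3\tag{3.6}$$

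iterations, and $2c_\ell\le c_{\ell+1}\le4c_\ell$. The first $\ell$ stages therefore take at most $2c_\ell$ iterations.

*Step 3.* Now assume (1.3). Fix a stage with $H\ge9\kappa$ and condition on all earlier draws. Define

$$\varepsilon=\sigma_{2b}\Lambda^{-3}=d_0\Lambda^{-2b-6},\qquad D=\{x:\ d_i(x)\le\varepsilon\ \text{ for all }i\ge2\}.$$

We show that each pass of (b) meets the requirements of Lemma 2.3.

By (3.5) and $d_0\le\kappa\rho$, all listed points lie within $2\kappa\rho$ of $z$. Also, $|U|\le4\sigma_1\le\rho/2$ throughout the stage. At these points, Lemma 2.2(2) gives

$$\operatorname{dist}(x,S_U)\le(1+8\kappa)\,d_U(x)\le H\,d_U(x).\tag{3.7}$$

Apply (3.4) with $w\in S_U$, so that $f_U(w)=0$. A run does not increase the distance to any such $w$. By (3.7), it also at least halves the distance to $S_U$. Therefore, at each point $x$ where $\Phi_U$ is applied,

$$\|\Phi_U(x)-x\|\le2\operatorname{dist}(x,S_U),\qquad\operatorname{dist}(\Phi_U(x),S_U)\le\Lambda^{-4b}\operatorname{dist}(x,S_U).\tag{3.8}$$

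Lemma 2.2(2) gives $\Delta\le(1+4\kappa)d_0$, so $\operatorname{dist}(x^{\ell-1},S)\le\Delta+d_0\le Hd_0$. Hence

$$d(a_0)\le Hd_0\Lambda^{-4b}\le\varepsilon/2.\tag{3.9}$$

Suppose that $d(a_{j-1})\le\varepsilon$, and let $x'=\Phi_U(a_{j-1})$. By (2.1) and (3.7),

$$\operatorname{dist}(a_{j-1},S_U)\le H(\varepsilon+4\sigma_j)\le5H\sigma_j.$$

Then (3.8) gives, for every value of $(u_1,u_2)$,

$$\|x'-a_{j-1}\|\le10H\sigma_j\le\sigma_{j-1}/N,\qquad d_U(x')\le\varepsilon.\tag{3.10}$$

In particular, $x'\pm u_1$ and $x'\pm u_2$ lie in $D$. Moreover, $d(x')\le\varepsilon$, so $d(a_j)\le\varepsilon$ by convexity. By induction, these statements hold for $j=1,\dots,2b$.

*Step 4.* Put $W_j=V(a_j,\sigma_j)^{-1}$. We show that $\mathbb EW_{2b}\le2\mathrm e$.

By (3.9), $a_0+\frac\varepsilon2\mathbb B\subset D$. Thus

$$W_0\le(2\sigma_0/\varepsilon)^N\le2^{Nb(2b+4)}\le2^{3Nb^2}\le2^{\Lambda^2}.$$

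Apply Lemma 2.3 conditionally on the preceding draws, with $x=a_{j-1}$, $\sigma=\sigma_{j-1}$, and $\tau=\sigma_j$. It gives $(\mathbb EW_j)^2\le\mathbb EW_j^2\le\mathrm e\,\mathbb EW_{j-1}$, that is,

$$\mathbb EW_j/\mathrm e\le(\mathbb EW_{j-1}/\mathrm e)^{1/2}.$$

Since $2^{2b}=\Lambda^2$, we obtain $\mathbb EW_{2b}\le\mathrm e\,W_0^{1/\Lambda^2}\le2\mathrm e$.

*Step 5.* We show that the stage fails to stop with conditional probability at most $\Lambda^{-2}$.

Suppose that $x^\ell\notin S$, and let $\tilde x=x^\ell+\frac\varepsilon\rho(x^\ell-z)$. Then $x^\ell=(1-\theta)\tilde x+\theta z$ with $\theta=\varepsilon/(\rho+\varepsilon)$. If $\tilde x$ were in $D$, Lemma 2.2(1) with $u=0$ would give $d_i(x^\ell)=0$ for all $i\ge2$. This is impossible because $x^\ell\in C_1\setminus S$. Hence $\tilde x\notin D$, while

$$\|\tilde x-a_{2b}\|\le2\kappa\varepsilon+\varepsilon\le H\varepsilon/3.$$

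Separating $\tilde x$ from $D$, we find a unit vector $h$ such that $|\langle h,v\rangle|\le H\varepsilon/3$ whenever $a_{2b}\pm v\in D$.

A central slab of half-width $\delta$ contains at most the fraction $N\delta/\sigma$ of $\sigma\mathbb B$. To see this, compare the cylinder of height $2\delta$ over the equatorial disc with the inscribed double cone over that disc. It follows that

$$V(a_{2b},\sigma_{2b})\le\frac{NH}{3\Lambda^3}\le\frac1{48\Lambda^2}.$$

By Step 4 and Markov's inequality, this event has probability at most $2\mathrm e/(48\Lambda^2)\le\Lambda^{-2}$.

*Step 6.* Let $m$ be the first stage with $2^m\ge9\kappa$. In that stage, $H<18\kappa$ and $b\le\log_2(576\kappa N)$. By Step 5, stage $m+j$ is reached with probability at most $(144\kappa N)^{-2j}$. Hence the algorithm stops almost surely. With probability at least $1-(144\kappa N)^{-2}$ it uses at most $2c_m$ iterations, and the expected number is at most

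$$2c_m+\sum_{j\ge1}4^j(144\kappa N)^{-2j}c_m\le3c_m.$$

By (3.6), $3c_m$ does not exceed (3.3). □

The proof explains why two random vectors suffice. Each pass of (b) replaces $1/V$ by roughly its square root. Although $1/V$ may start exponentially large in $N$, logarithmically many passes bring it down to a constant. The current point is then deep enough inside $D$ to absorb the remaining approximation error.

## 4. Worst-Case Examples

We now compare (3.3) with what any method can achieve. Take $t=r=1$, $A=I$, and $x^0=0$. Let $\mathcal P(\kappa,N)$ be the class of pairs of closed convex sets $C,Q\subset\mathbb R^N$ such that $z+\mathbb B\subset C\cap Q$ for some $z$ with $\|z\|\le\kappa$. These problems satisfy (1.3) with $\rho=1$.

A method knows $\kappa$ and $N$. It learns about the sets only by evaluating $P_C$ or $P_Q$ at points of its choice. Its memory and other computations are unrestricted. The first construction is a resisting oracle in the sense of [13].

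**Theorem 4.1.** *Let $k+1\le\min\{\kappa^2/4,\,N/2\}$. For every deterministic method using at most $k$ projections, there is a problem in $\mathcal P(\kappa,N)$ for which its output is not in $C\cap Q$.*

*Proof.* We build polyhedra $C$ and $Q$, both initially $\mathbb R^N$. Let $G_C$ and $G_Q$ be the convex hulls of the answers given so far for the respective sets. Let $E$ be the span of all query points and all unit vectors $e$ introduced below. We maintain three properties:

- $G_C\subset C$ and $G_Q\subset Q$;
- all answers and all normals of the defining inequalities lie in $E$;
- $G_C\cap G_Q=\emptyset$.

A point $a\in E\setminus G_C$ is *cut from $C$* as follows. Choose an affine function $\varphi$ with $\nabla\varphi\in E$, $\varphi(a)>0$, and $\varphi\le0$ on $G_C$. Scale it so that $|\varphi|\le1$ on $(\kappa+1)\mathbb B$. Choose a unit vector $e\perp E$ and add the inequality

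$$\langle e,x\rangle+\varphi(x)\le0\tag{4.1}$$

to $C$. This removes $a$ and keeps $G_C$. Cuts from $Q$ are defined in the same way.

We make at most $k+1$ cuts, and $\dim E\le2k+1<N$ before each of them. Put $z=-2\sum e$, summing over the cuts made so far. Then $\|z\|\le2\sqrt{k+1}\le\kappa$. On $z+\mathbb B$, the left side of each inequality (4.1) is at most $-2+1+1=0$. So the pair $(C,Q)$ always belongs to $\mathcal P(\kappa,N)$.

Suppose the method asks for $P_Cy$; the case of $Q$ is symmetric. Add $y$ to $E$, and let $a\in E$ be its projection onto the current $C$. If $a\in G_C$, answer $a$. Otherwise cut $a$ from $C$, and answer the projection $a'$ of $y$ onto the new polyhedron. The multiplier $\mu$ of the new inequality is positive, since otherwise $a'=a$. Hence $\langle e,a'\rangle=-\mu<0$. All earlier answers are orthogonal to $e$, so $G_C$ and $G_Q$ remain disjoint. The other two properties persist by construction.

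The output of the method lies outside one of $G_C,G_Q$. Add it to $E$ and cut it from the corresponding set. Every answer belongs to the final set and was the projection onto a superset of it. Thus all answers are correct for the final problem, and the output is infeasible. □

*Remark 4.2.* The order $\kappa^2$ is attained by the classical overshooting argument; compare [8]. Assume (1.3) with $\rho$ known. If $x\in C_1$ violates constraint $i$, then $g=B_i^T(B_ix-P_{K_i}B_ix)$ satisfies $\langle g,x-z\rangle\ge\rho\,d_i(x)\ge\rho\|g\|$, and in particular $g\ne0$. The step $x\mapsto P_{C_1}(x-\rho g/\|g\|)$ therefore lowers $\|x-z\|^2$ by at least $\rho^2$. Starting from $P_{C_1}x^0$, at most $\kappa^2$ such steps occur.

The second construction uses a randomly rotated chain of constraints, a technique of Woodworth and Srebro [20].

**Theorem 4.3.** *Let $8k+4\le\kappa$ and $N\ge\kappa^5$. For every randomized method using at most $k$ projections, there is a problem in $\mathcal P(\kappa,N)$ for which its output lies in $C\cap Q$ with probability less than $1/10$.*

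*Proof.* Put $J=2k+1$, so that $4J\le\kappa$ and $N\ge1024J^5$. Choose a uniformly random orthonormal system $e_1,\dots,e_J$. Write $\xi_0=4\sqrt J$ and $\xi_j=\langle e_j,x\rangle$ for $j\ge1$, and consider the inequalities

$$\xi_{j-1}-\xi_j\le1/\sqrt J,\qquad j=1,\dots,J.\tag{4.2}$$

Let $C_0$ and $Q_0$ consist of the points of $4J\mathbb B$ satisfying (4.2) for all odd $j$ and all even $j$, respectively. Set $C=C_0+\mathbb B$ and $Q=Q_0+\mathbb B$. The point $z=4\sqrt J\sum_je_j$ lies in $C_0\cap Q_0$ and has norm $4J$. Thus $(C,Q)\in\mathcal P(\kappa,N)$.

The sum of the left sides of (4.2) over either parity is $\sqrt J$-Lipschitz in $x$. Adding the two sums, we see that every $x\in C\cap Q$ has $\xi_0-\xi_J\le3\sqrt J$. Therefore every solution satisfies

$$\langle e_J,x\rangle\ge\sqrt J,\qquad\|x\|\le5J.\tag{4.3}$$

We may give the method projections onto $C_0$ and $Q_0$, since these determine $P_C$ and $P_Q$. Fix its internal randomness and consider the following simulation. At query $i$, let $m=2i-1$ if $C_0$ is queried and $m=2i$ if $Q_0$ is queried. Answer with the projection $w_i$ onto that set with the inequalities $j>m$ omitted.

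By induction, $w_i$ depends only on $e_1,\dots,e_m$, and $\|w_i\|\le4J$. The omitted inequalities involve only vectors $e_j$ with $j>m$. So $w_i$ is the true projection whenever $|\langle e_j,w_i\rangle|\le1/(2\sqrt J)$ for all $j>m$.

Given $e_1,\dots,e_m$, each later $e_j$ is uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E\langle e_j,w_i\rangle^2\le16J^2/(N-J)$. By Markov's inequality and a union bound over at most $J^2/2$ pairs $(i,j)$, the simulation differs from the true execution with probability at most $32J^5/(N-J)$.

The simulated output depends only on $e_1,\dots,e_{J-1}$. By the same argument, it satisfies (4.3) with probability at most $25J/(N-J)$. The success probability is thus at most $57J^5/(N-J)<1/10$. Averaging over the internal randomness, we obtain a fixed system $e_1,\dots,e_J$ for which this bound holds. □

For $N=\lceil\kappa^5\rceil$, Algorithm 3.1 solves every problem in $\mathcal P(\kappa,N)$ exactly with $O(\kappa\log^3\kappa)$ expected projections as $\kappa\to\infty$. By Theorem 4.3, this is optimal up to the logarithmic factor. By Theorem 4.1 and Remark 4.2, the best deterministic methods need $\Theta(\kappa^2)$ projections on the same class. These are worst-case statements: we have not optimized the constants or tested the algorithm numerically.
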